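# On the Value of Adversarial Single-Class Classification in a Population

Claude

*Autonomous unpublished manuscript*

## Abstract

In authentication systems, and in the benchmarks used to compare single-class classifiers, the intruder is simply another user. We study single-class classification (SCC) as a game in which an adversary chooses a population of distributions, pairwise $\epsilon$-far in total variation, and chance decides which member is the target and which the intruder. The learner sees $m$ examples from the target alone and must keep its false alarm rate at most $\delta$. If the adversary could also assign the roles, nothing would beat a $\delta$-biased coin. We show that in the population game the coin can be beaten. For $m\ge2$ and $N$ possible events, the optimal excess rejection rate is of order $\delta\epsilon^2\min\{m/N,\,1/\ln N\}$. The leading constant is 2 when $1\ll m\ll N/\ln N$. It is 4 when $m\gg N/\ln N$ and $\epsilon\to0$, the same as for a learner who knows the target. In contrast, standard low-density rejection guarantees exactly half the rejection rate of the coin.

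## 1. Introduction

A learner in *single-class classification (SCC)* is trained on one *target distribution* and must later reject observations that come from anywhere else. El-Yaniv and Nisenson (2010) modeled this task as a game against an adversary who selects the intruder's distribution. They gave conditions under which rejecting the low-density region of the target is the best deterministic strategy, and they showed that randomized strategies can do better. They also observed that against an unrestricted adversary, the best the learner can do is ignore the observation and reject with probability $\delta$, the allowed false alarm rate. We call this strategy *the coin*.

In their game the roles are fixed, and the intruder is tailored to the target. Their concluding remarks, however, motivate the adversary's constraint by a population of users whose distributions are far apart. In such a population each user is the target of one classifier and a potential intruder for all the others. The same holds in the one-versus-rest protocol by which SCC methods are commonly evaluated. This raises a question that we have not found in the literature:

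> If the adversary chooses the whole population, but not who attacks whom, can the learner beat the coin, and by how much?

We first show that low-density rejection cannot. Its worst-case rejection rate is $\delta/2$, even when the users are almost mutually singular. We then determine the value of the game on a finite space, up to constants for all sample sizes, and with sharp constants on both sides of the threshold $m\approx N/\ln N$ (Theorem 7). Two training examples already beat the coin, and slightly more than $N/\ln N$ examples are as good as knowing the target. The optimal strategies are explicit and randomized.

The shorter arguments are given in the main text, and the longer ones in two appendices.

## 2. Problem Formulation

A *rejection function* on a space $\Omega$ is a map $r:\Omega\to[0,1]$, where $r(x)$ is the probability of rejecting $x$. Its *rejection rate* under a distribution $D$ is $\rho(r,D)=\mathbf E_D\, r$. Unless stated otherwise, $\Omega=\{1,\dots,N\}$ with $N\ge2$, and $0<\delta\le1/2$. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

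A *strategy with $m$ examples* maps each sample $S\in\Omega^m$ to a rejection function $r_S$. We put $r_P=\mathbf E_{S\sim P^m}\,r_S$. The case $m=\infty$ means that the target is known, and a strategy is then any map $P\mapsto r_P$. A strategy is *valid* if $\rho(r_P,P)\le\delta$ for every $P$, and *tight* if equality always holds. All rates are thus averaged over the training sample.

**Definition 1 (Population Game).** The learner announces a valid strategy. The adversary then chooses two or more distributions at pairwise distance $\mathrm{TV}\ge\epsilon$, where $0<\epsilon<1$. An ordered pair $(P,Q)$ of distinct members is drawn uniformly, and the learner receives $\rho(r_P,Q)$.

The expected payoff is the average, over unordered pairs, of
$$\pi(P,Q)=\tfrac12\big(\rho(r_P,Q)+\rho(r_Q,P)\big).$$
Hence the adversary loses nothing by using two members. The learner's *advantage* over the coin is
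$$\gamma_m=\gamma_m(N,\delta,\epsilon)=\sup_{r\text{ valid}}\ \inf_{\mathrm{TV}(P,Q)\ge\epsilon}\pi(P,Q)-\delta .$$
Clearly $0\le\gamma_m\le\gamma_\infty$, and $\gamma_m$ is nondecreasing in $\epsilon$.

**Remark 2.** The gap alone does not help the learner. An adversary who assigns the roles can take $P$ uniform and $Q$ a point mass on the least rejected event. Then $\mathrm{TV}(P,Q)=1-1/N$ and $\rho(r_P,Q)\le\delta$.

A Kullback–Leibler (KL) gap would be vacuous here, because the adversary also picks the target. The pair $(1-t,t,0)$, $(1-t,0,t)$ has infinite divergence in both directions, yet $\pi\le\delta+t$.

## 3. Related Work

Impossibility results for SCC concern a fixed target and a freely chosen intruder. Besides the result of El-Yaniv and Nisenson (2010), Zhang, Goldstein and Ranganath (2021) show that a test statistic is in general no better than chance against some alternative. Nalisnick et al. (2019) observed that likelihood-based detectors can be worse than chance on real data. Caterini and Loaiza-Ganem (2021) relate this to an entropy term in the expected log-likelihood, which we use in Section 4. For the one-versus-rest protocol see, e.g., Ruff et al. (2018).

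The closest positive result is due to Bleakley and Ramdas (2026). They show that with one labeled example from *each* of two distinct distributions, a kernel rule classifies strictly better than chance. The phenomenon recalls Cover's (1987) problem of picking the larger number. Our learner never sees the second class and faces a false alarm constraint, and we seek the optimal uniform margin. Theorem 18(i) is a direct adaptation of their rule.

For tight strategies, beating the coin means that $P\mapsto -r_P$ is a monotone operator. Gradients of convex functions are examples. For gradient strategies with a known target, the order $1/\ln N$ can be read off from classical facts on strong convexity in $\ell_1$ (Ball, Carlen and Lieb, 1994; Srebro, Sridharan and Tewari, 2011). Those facts do not cover arbitrary strategies or finite samples, and they do not give our constants. In economics, monotonicity is called the law of demand. Hildenbrand (1983) proved that it emerges when demand is averaged over a decreasing density of budgets. The "if" half of Theorem 6 is an instance of his principle.

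We borrow three standard devices. Calibration against a held-out point comes from conformal prediction (Vovk, Gammerman and Shafer, 2005). Harmonic numbers of counts replace logarithms, as in entropy estimation (Grassberger, 2003). The adversary of Lemma 13 is a variant of Paninski's (2008) construction for uniformity testing.

## 4. An Informal Look – Two Investors

In the investment analogy of El-Yaniv and Nisenson, the learner spends a budget $\delta$ on assets priced $p_x$. It buys an amount $r(x)$ of each and resells at the prices $q_x$. In a population there are two investors, and each resells at the other's prices. For a tight strategy their joint profit is
$$2\big(\pi(P,Q)-\delta\big)=\sum_x\big(r_P(x)-r_Q(x)\big)(q_x-p_x).\tag{1}$$
They profit if each holds less of whatever is dearer to him.

Ignore for a moment the requirement $0\le r\le1$, and take $r_P(x)=\delta+c\,(\ln(1/p_x)-\mathrm{Ent}(P))$, where $\mathrm{Ent}$ is the Shannon entropy. Then
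$$\rho(r_P,Q)-\delta=c\,\big(D(Q\|P)+\mathrm{Ent}(Q)-\mathrm{Ent}(P)\big).$$
An intruder can make this negative by having low entropy. When the roles are exchanged, however, the entropies cancel and only divergences remain.

Two things limit the profit. Log-prices range over about $\ln N$, so nonnegativity of $r$ forces $c\lesssim\delta/\ln N$. Also, a learner with $m$ examples barely notices prices below $1/m$. Section 6 shows that these are the only obstacles.

## 5. On the Safety of Low-Density Rejection

On a finite space, deterministic ("hard") rejection fails for a trivial reason. If $\epsilon<1-2\delta$, no valid hard function rejects either event of $(\frac{1+\epsilon}2,\frac{1-\epsilon}2)$ or of its mirror image.

In this section we therefore take $\Omega=\mathbb R^d$ and $m=\infty$. We consider densities without plateaus, meaning that $p(X)$ has no atoms for $X\sim P$. The *density quantile* $u_P(x)=P\{y:p(y)\le p(x)\}$ is then uniform under $P$.

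**Definition 3 (Quantile Strategy).** Let $g:[0,1]\to[0,1]$ be nonincreasing with $\int g=\delta$. The *quantile strategy* $g$ is $r_P=g(u_P)$. It is *safe* if $\pi(P,Q)\ge\delta$ for all $P,Q$. The *low-density rejection strategy (LDRS)* is $g(u)=\mathbb I(u\le\delta)$.

**Lemma 4.** For all $s,t\in(0,1)$, either $Q(u_P\le s)\ge t$ or $P(u_Q\le t)\ge s$.

**Proof.** The sets $A=\{u_P>s\}$ and $B=\{u_Q>t\}$ are upper level sets of $p$ and $q$, and they have finite volume. Suppose that $\mathrm{vol}(A)\le\mathrm{vol}(B)$. An upper level set of $q$ maximizes $Q$ among sets of no larger volume, so $Q(A)\le Q(B)=1-t$. The other case is symmetric. ∎

**Theorem 5 (LDRS Is Half as Good as the Coin).** For every $\epsilon<1$, LDRS satisfies
$$\inf_{\mathrm{TV}(P,Q)\ge\epsilon}\pi(P,Q)=\delta/2 .$$

**Theorem 6 (Safe Quantile Strategies).** A quantile strategy $g$ is safe if and only if $g$ is convex on $(0,1)$.

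Both theorems are proved in Appendix A.

**Example 1.** The ramp $g(u)=(1-u/2\delta)_+$ is safe. It runs LDRS with a tolerance drawn uniformly from $[0,2\delta]$.

Now suppose that we threshold the true density at its $j$-th smallest value on $n$ fresh target points. This gives $g(u)=\Pr\{\mathrm{Bin}(n,u)<j\}$ and $\delta=j/(n+1)$. Since $-g'$ is the $\mathrm{Beta}(j,n-j+1)$ density, this strategy is safe only for $j=1$.

## 6. The Population Game: Strategies and Bounds

We return to a finite space and state our main result.

**Theorem 7 (Value of the Game).**

1. If $\epsilon\le1/2$, then $\gamma_1=0$.
2. For each $\epsilon_0<1$ there is a constant $C$ such that, for all $N\ge2$, $2\le m\le\infty$, $\delta\le1/2$ and $\epsilon\le\epsilon_0$,
$$\frac16\,\delta\epsilon^2\min\Big\{\frac mN,\frac1{\ln N}\Big\}\ \le\ \gamma_m\ \le\ C\,\delta\epsilon^2\min\Big\{\frac mN,\frac1{\ln N}\Big\}.$$
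3. If $m\to\infty$ and $m\ln N/N\to0$, then $\gamma_m=(2+o(1))\,\delta\epsilon^2m/N$.
4. Let $N\to\infty$ and $m\ln N/N\to\infty$, with $m=\infty$ allowed. Then $\gamma_m\ge(4-o(1))\,\delta\epsilon^2/\ln N$. If also $\epsilon\to0$, then
$$\gamma_m=(4+o(1))\,\frac{\delta\epsilon^2}{\ln N}.$$
For fixed $\epsilon<1/2$, the upper bound holds with $4/(1-4\epsilon^2)$ in place of 4.

In parts 3 and 4 the parameters $\delta$ and $\epsilon$ may vary with $N$, except where $\epsilon$ is said to be fixed.

### 6.1 Strategies for the Learner

Our strategies have the form $r_S=\delta(1+a_S)$, where $|a_S|\le1$ and $a_P=\mathbf E\,a_S$ has mean zero under $P$. Since $\delta\le1/2$, these are rejection functions, and the strategy is tight. For $P$ of full support and $v\in\mathbb R^N$ with $\sum_xv_x=0$, put
$$\mathcal E_P(v)=-\frac{d}{dt}\Big|_{t=0}\sum_xv_x\,a_{P+tv}(x).$$

**Lemma 8.** If $\mathcal E_P(v)\ge c\|v\|_1^2$ for all such $P$ and $v$, then $\pi(P,Q)\ge\delta+2c\delta\,\mathrm{TV}(P,Q)^2$ for all $P,Q$.

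**Proof.** The map $P\mapsto a_P$ is polynomial, so by continuity we may assume full supports. With $v=Q-P$, equation (1) gives
$$2(\pi-\delta)=\delta\int_0^1\mathcal E_{P+tv}(v)\,dt\ \ge\ 4c\delta\,\mathrm{TV}(P,Q)^2 .\qquad∎$$

Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. Given a block of $k$ examples in which $x$ occurs $C_x$ times, define the *level* of $x$ as
$$\ell(x)=H_{C_x}/H_k\in[0,1].$$
The level is a rescaled estimate of $\ln p_x$. Its use rests on an exact derivative formula.

**Lemma 9.** Let $C\sim\mathrm{Bin}(k,p)$ with $0<p<1$. Given $C\ge1$, let $Z$ be uniform on $[H_{C-1}/H_k,\ H_C/H_k]$. For every Lipschitz function $\varphi$,
$$\frac d{dp}\,\mathbf E\,\varphi(H_C/H_k)=\frac1{pH_k}\,\mathbf E\big[\mathbb I(C\ge1)\,\varphi'(Z)\big].$$

**Proof.** For any $f$, differentiating the binomial sum gives $\frac d{dp}\mathbf Ef(C)=p^{-1}\mathbf E[C\,(f(C)-f(C-1))]$. The interval on which $Z$ is uniform has length $1/(CH_k)$, and the formula follows. ∎

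**Theorem 10 (Counting Strategy).** For every integer $k$ with $1\le k<m$ there is a tight strategy such that, for all $P,Q$,
$$\pi(P,Q)\ \ge\ \delta+\frac{2\delta\,\mathrm{TV}(P,Q)^2}{\big(\sqrt{N/k}+\sqrt{H_k}\big)^2}.$$

**Proof.** Compute the levels from $k$ examples, and let $Y$ be one further example. For $\alpha\in(0,1)$ put
$$\psi(x)=\alpha\,\mathbb I(C_x\ge1)+(1-\alpha)\,\ell(x),\qquad a_S(x)=\psi(Y)-\psi(x).$$
Then $|a_S|\le1$. The mean under $P$ is zero, because a test point from $P$ is exchangeable with $Y$.

Write $\mathbf E\psi(x)=f(p_x)$, so that $\mathcal E_P(v)=\sum_xf'(p_x)v_x^2$. With $z=(1-p)^k$, Lemma 9 gives
$$f'(p)\ \ge\ z\,\alpha k+(1-z)\,\frac{1-\alpha}{pH_k}.$$
By convexity of $t\mapsto1/t$, we get $1/f'(p)\le 1/(\alpha k)+pH_k/(1-\alpha)$. Cauchy–Schwarz now yields
$$\|v\|_1^2\le\mathcal E_P(v)\sum_x\frac1{f'(p_x)}\le\mathcal E_P(v)\Big(\frac N{\alpha k}+\frac{H_k}{1-\alpha}\Big).$$
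The last factor has minimum $(\sqrt{N/k}+\sqrt{H_k})^2$ over $\alpha$. Apply Lemma 8. ∎

For large samples the counting strategy gives the constant 2 in part 4 of Theorem 7. It spreads its sensitivity evenly over all levels, including those where the target has no mass. To reach 4, we add a wide jitter to the level of the test point and compare it with the jittered level of a reference point from the target.

Fix an integer $K\ge4$ and put $\eta=1/K$. Let $\tau(z)=\mathbf E\,\mathrm{sgn}(z+U-U')$, where $U,U'$ are independent and uniform on $[0,\eta]$. The *jitter strategy* uses $2k+2$ examples:

1. Compute levels $\ell$ and $\ell'$ from two disjoint blocks of $k$ examples.
2. Call the two remaining examples $Y$ and $Y'$, and set $R=\ell'(Y)$.
3. Let $\chi(x)=\mathbb I(\ell(x)>0)+\ell(x)+\min\{\ell(x),R\}$.
4. Output $r_S=\delta(1+a_S)$, where
$$a_S(x)=(1-3\eta)\,\tau\big(R-\ell(x)\big)+\eta\,\big(\chi(Y')-\chi(x)\big).$$

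The comparison term $\tau$ supplies the constant. The three small terms in $\chi$ cover the directions in which that term is insensitive.

**Theorem 11 (Jitter Strategy).** If $H_k\ge2K^5$, the jitter strategy is tight and, for all $P,Q$,
$$\pi(P,Q)\ \ge\ \delta+2\delta\left[\Big(\frac{KN}k+\frac{K+1}{2(K-3)}H_k\Big)^{-1}-\frac2{KH_k}\right]\mathrm{TV}(P,Q)^2 .$$

The proof is in Appendix B.

### 6.2 Strategies for the Adversary

The adversary randomizes so that, given what the learner knows, the intruder looks almost like the target. Let $\mathcal F$ denote the learner's information. This is the sample $S\sim P^m$, or $P$ itself when $m=\infty$.

**Lemma 12.** Let $(P,Q)$ be a finitely supported random pair with the same law as $(Q,P)$, and with $\mathrm{TV}(P,Q)\ge\epsilon$ always. If $\mathbf E[q_x\mid\mathcal F]\le\kappa\,\mathbf E[p_x\mid\mathcal F]$ for all $x$, then $\gamma_m\le(\kappa-1)\delta$.

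**Proof.** The rejection function is nonnegative and determined by $\mathcal F$. Hence every valid strategy satisfies $\mathbf E\,\pi(P,Q)=\mathbf E\,\rho(r_P,Q)\le\kappa\,\mathbf E\,\rho(r_P,P)\le\kappa\delta$. ∎

**Lemma 13 (Small Samples).** If $N>2m+1$, then $\gamma_m\le 2\delta\epsilon^2m/(N-1-2m)$.

**Proof.** Use only $n$ events, where $n\in\{N-1,N\}$ is even. Draw $z\in\{\pm1\}^n$ uniformly among vectors with zero sum, and set $p_x=(1+\epsilon z_x)/n$ and $q_x=(1-\epsilon z_x)/n$. The pair is exchangeable and has $\mathrm{TV}(P,Q)=\epsilon$.

Let $C_x$ count the occurrences of $x$ in $S$, let $b_x=\mathbf E[z_x\mid S]$, and fix an event $y$ not seen in $S$. Changing $(z_x,z_y)$ from $(-1,1)$ to $(1,-1)$ multiplies the likelihood by $\big(\frac{1+\epsilon}{1-\epsilon}\big)^{C_x}$. Therefore
$$b_x-b_y=2\Pr\{z_x\ne z_y\mid S\}\,\tanh(C_x\operatorname{artanh}\epsilon).$$
The last factor lies in $[0,C_x\epsilon]$. Given the signs of the seen events, the other signs, at least $n-m$ in number, are in uniformly random order. So for a seen event $x$ we have $\Pr\{z_x\ne z_y\mid S\}\le n/(2(n-m))$. Thus, for all $x$,
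$$0\le b_x-b_y\le\frac{n\,C_x\,\epsilon}{n-m}.$$
Summing over $x$ and using $\sum_xb_x=0$ gives $b_x\ge b_y\ge-m\epsilon/(n-m)$.

Lemma 12 therefore applies with $\kappa=(1+\beta)/(1-\beta)$, where $\beta=m\epsilon^2/(n-m)$. Finally, $\kappa-1\le2m\epsilon^2/(n-2m)$. ∎

Against a learner who knows the target, the adversary builds a long ladder of probability values. The intruder is the target with events swapped between adjacent rungs. Each swap adds to the distance, but the mass entering a rung almost cancels the mass leaving it.

**Lemma 14 (Ladder).** Let $e:[0,1]\to[0,1)$ be nondecreasing and $B$-Lipschitz, with $e(0)=0$ and $\int e>\epsilon$. Put $I=\int_0^1\ln\frac{1+e(u)}{1-e(u)}\,du$. Then, as $N\to\infty$ and uniformly in $\delta$,
$$\gamma_\infty\le(BI+o(1))\,\delta/\ln N .$$

**Proof.** For a large integer $K$ put $\beta=B/(2K)$ and $e_j=e\big((j-\frac12)/K\big)$, $1\le j\le K$. Then $e_1\le\beta$ and $0\le e_{j+1}-e_j\le2\beta$. Define
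$$w_0=1,\qquad w_j=w_{j-1}\frac{1+e_j}{1-e_j},\qquad A=2K^2w_K .$$

Group $j$ consists of $\lceil A/(w_j+w_{j-1})\rceil$ pairs of events. Each pair has a heavy event of weight $w_j$ and a light event of weight $w_{j-1}$. Let $P$ be proportional to these weights, and obtain $Q$ by swapping the two events of every pair. Each group has total weight in $[A,(1+K^{-2})A]$, of which the heavy events carry a fraction $(1+e_j)/2$. It follows that $\mathrm{TV}(P,Q)\to\int e>\epsilon$ as $K\to\infty$.

The construction uses at most $4K^3w_K=\exp(KI+o(K))$ events. We may therefore take $K=(1+o(1))\ln N/I$ and give the remaining events probability zero.

For $0\le j\le K$, let rung $L_j$ consist of the heavy events of group $j$ and the light events of group $j+1$, where these groups exist. All events of $L_j$ have weight $w_j$. For $1\le j<K$,
$$\frac{Q(L_j)}{P(L_j)}\le(1+K^{-2})\,\frac{(1-e_j)+(1+e_{j+1})}{(1+e_j)+(1-e_{j+1})}\le(1+K^{-2})\,\frac{1+\beta}{1-\beta}=:\kappa .$$
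The same bound holds for $L_0$, where the ratio is $(1+e_1)/(1-e_1)$, and for $L_K$, where it is at most 1.

Now relabel $\Omega$ by a uniformly random permutation. The resulting pair is exchangeable, because $P$ and $Q$ differ by an involution. Given the relabeled $P$, the conditional mean of the relabeled $Q$ is constant on each level set of $P$. Each level set of positive probability is a union of rungs, and $Q$ vanishes where $P$ does. So Lemma 12 applies with the above $\kappa$, and $\kappa-1=(B+o(1))/K=(BI+o(1))/\ln N$. ∎

The next lemma transfers a bound from one gap to all smaller gaps.

**Lemma 15 (Subdivision).** If $\epsilon\le\epsilon_0$, then $\gamma_\infty(N,\delta,\epsilon)\le\gamma_\infty(N,\delta,\epsilon_0)/\lfloor\epsilon_0/\epsilon\rfloor^2$.

**Proof.** Take a valid strategy with $\pi\ge\delta+c$ on all $\epsilon$-far pairs, where $c\ge0$. By increasing each $r_P$ we may assume that it is tight.

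Let $n=\lfloor\epsilon_0/\epsilon\rfloor$, let $\mathrm{TV}(P,Q)\ge\epsilon_0$, and put $P_j=P+j(Q-P)/n$. Consecutive points are $\epsilon$-far. Telescoping in (1) gives
$$\pi(P,Q)-\delta=n\sum_{j=1}^n\big(\pi(P_{j-1},P_j)-\delta\big)\ge n^2c .\qquad∎$$

### 6.3 The Value of the Game

**Proof of Theorem 7.**

*Part 1.* Let $Q$ be uniform on $\{1,2\}$, and let $P$ be a point mass on a random one of these two events. Then $\mathrm{TV}(P,Q)=1/2$. In either assignment of roles, the training point and the test point are independent and uniform on $\{1,2\}$. Hence $\mathbf E\,\pi(P,Q)=\rho(r_Q,Q)\le\delta$.

*Part 2.* Apply Theorem 10 with $k=\min\{m-1,N\}$. The lower bound follows from
$$\tfrac12\big(\sqrt{N/k}+\sqrt{H_k}\big)^2\le \frac Nk+H_k\le\frac{2N}m+2+\ln N\le6\max\Big\{\frac Nm,\ln N\Big\}.$$

For the upper bound, we first claim that $\gamma_\infty(N,\delta,\epsilon_0)\le C_0\,\delta/\ln N$ for all $N\geq 2$, with $C_0$ depending only on $\epsilon_0$. For large $N$, use Lemma 14 with $e(u)=\min\{Bu,(1+\epsilon_0)/2\}$ and $B$ large. For bounded $N$, apply Lemma 12 to $(\frac{1+\epsilon_0}2,\frac{1-\epsilon_0}2)$ and its mirror image, in random order, with $\kappa=(1+\epsilon_0)/(1-\epsilon_0)$.

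Lemma 15 now gives $\gamma_m\le4C_0\epsilon_0^{-2}\,\delta\epsilon^2/\ln N$. If $N<8m$, then $1/\ln N\le12m/N$ and we are done. If $N\ge8m$, Lemma 13 also gives $\gamma_m\le4\delta\epsilon^2m/N$.

*Part 3.* Combine Lemma 13 with Theorem 10 for $k=m-1$, noting that $H_k=o(N/k)$.

*Part 4.* Take $k=\min\{N,\lfloor m/2\rfloor-1\}$. Then $N/k=o(\ln N)$ and $H_k\sim\ln N$. For each fixed $K$, Theorem 11 gives
$$\liminf\ \frac{\gamma_m\ln N}{\delta\epsilon^2}\ \ge\ \frac{4(K-3)}{K+1}-\frac4K .$$
Let $K\to\infty$ to get the lower bound.

For fixed $\epsilon<1/2$, use Lemma 14 with $e(u)=2\epsilon'u$, where $\epsilon<\epsilon'<1/2$. Since $\ln\frac{1+e}{1-e}\le2e/(1-e^2)$, we have $BI\le4\epsilon'^2/(1-4\epsilon'^2)$. Let $\epsilon'\downarrow\epsilon$.

Finally, suppose that $\epsilon\to0$. This bound at a fixed $\epsilon_0<1/2$, together with Lemma 15, gives
$$\limsup\ \frac{\gamma_m\ln N}{\delta\epsilon^2}\le\frac4{1-4\epsilon_0^2}.$$
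Let $\epsilon_0\to0$. ∎

**Remark 16 (Large Populations).** The order $1/\ln N$ is not an artifact of two-member populations. Take $M$ copies of the ladder, each of mass $1/M$, and an $M\times M$ Hadamard matrix. Member $i$ uses $P$ or $Q$ on copy $j$ according to the sign of entry $(i,j)$. Any two members differ on exactly half of the copies, so their distance is $\mathrm{TV}(P,Q)/2$. After random relabeling, every pair satisfies Lemma 12 with $(1+\kappa)/2$ in place of $\kappa$. Thus, for any fixed population size and fixed $\epsilon<1/2$, the advantage is still $O(\delta/\ln N)$.

**Remark 17 (Area Under the ROC Curve).** Benchmarks usually report the AUC, the probability that an intruder's point gets a higher anomaly score than a target point, with ties counted as one half. For any scoring method, let $r_P(x)$ be the probability that $x$ outscores a fresh target point. This strategy is tight for $\delta=1/2$, and $\rho(r_P,Q)$ is the AUC. Hence, as $N\to\infty$ and $\epsilon\to0$, no method guarantees an average one-versus-rest AUC above
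$$\tfrac12+(2+o(1))\,\epsilon^2/\ln N .$$

When $P$ is known, a randomized score attains this value. With probability $1-3\eta$, use the score $-(\ell(x)+U)$. Otherwise fix $R$ and use $-\mathrm{Bernoulli}(\chi(x)/3)$. In both cases simulate $\ell$ and the noise afresh for each scored point. The induced $r_P$ is exactly that of the jitter strategy.

## 7. The Population Game in a Continuous Setting

On $\mathbb R^d$ the coin can still be beaten on every population, but no longer by a uniform margin. In this section we allow all distributions with densities.

**Theorem 18.**

(i) There is a tight strategy with two examples such that $\pi(P,Q)>\delta$ whenever $P\ne Q$.

(ii) For every $\epsilon<1$, each valid strategy has $\inf_{\mathrm{TV}(P,Q)\ge\epsilon}\pi(P,Q)\le\delta$, even when the target is known.

**Proof.** (i) Following Bleakley and Ramdas (2026), let $J(x,y)=e^{-\|x-y\|^2}$ and put
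$$r_S(x)=\delta\big(1+J(X_1,X_2)-J(X_1,x)\big).$$
This strategy is tight, and
$$\pi(P,Q)-\delta=\frac\delta2\iint J\,d(P-Q)\,d(P-Q).$$
The integral is the squared maximum mean discrepancy (Gretton et al., 2012). It is positive for $P\ne Q$, because the Gaussian has a positive Fourier transform.

(ii) Identify $N$ events with $N$ disjoint unit cubes, and average $r_P$ over each cube. This gives a valid strategy on $N$ events and preserves distances and payoffs. So the infimum is at most $\delta+\gamma_\infty(N,\delta,\epsilon)$, which tends to $\delta$ as $N\to\infty$. ∎

## 8. Concluding Remarks

We have shown that symmetry between target and intruder, together with a gap between users, is enough to make SCC better than guessing. The guaranteed gain is small, and the ladder shows that no method can enlarge it. The standard strategy does not collect this gain and can lose half of the coin's rejection rate. A user who wants to keep ranking by density can avoid the loss by randomizing the tolerance, as in Example 1.

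We have not determined the leading constant in two cases: the window $m\asymp N/\ln N$, and large samples with $\epsilon$ fixed. In the second case, for $\epsilon<1/2$, our bounds differ by the factor $1/(1-4\epsilon^2)$. It would also be interesting to know whether some hard strategy on $\mathbb R^d$ guarantees more than the $\delta/2$ of LDRS.

## Appendix A. Section 5 Proofs

**Lemma 19.** Let $\phi$ be a smooth bijection of $[0,1]$ with $\phi'>0$. There are $P,Q$ without plateaus such that $Q(u_P\le s)=\phi(s)$ and $P(u_Q\le s)=\phi^{-1}(s)$ for all $s$. For this pair, every quantile strategy $g$ has
$$2\pi(P,Q)=\int_0^1g(u)\,\big(\phi'(u)+(\phi^{-1})'(u)\big)\,du.\tag{2}$$

**Proof.** It suffices to treat $d=1$, since we can take a product with the uniform distribution on a unit cube. Choose $c>\max|\phi''/\phi'|$, and let $F(x)=-c^{-1}\ln(1-cx)$ on $[0,(1-e^{-c})/c]$. Let $P$ and $Q$ have distribution functions $F$ and $\phi(F)$. Their densities $e^{cF}$ and $\phi'(F)e^{cF}$ are strictly increasing on this interval. There we have $u_P=F$ and $u_Q=\phi(F)$, and the claims follow. ∎

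**Proof of Theorem 5.** Lemma 4 with $s=t=\delta$ shows that one of the two rejection rates is at least $\delta$. Hence $\pi\ge\delta/2$.

For small $\zeta>0$, choose $\phi$ as in Lemma 19 with
$$\phi(\delta)=\zeta,\qquad\phi(\delta+\zeta)=\delta,\qquad\phi(\delta+2\zeta)=1-\zeta .$$
Then $\pi=\frac12(\phi(\delta)+\phi^{-1}(\delta))=\delta/2+\zeta$. The set $\{\delta<u_P\le\delta+2\zeta\}$ has $P$-mass $2\zeta$ and $Q$-mass $1-2\zeta$, so $\mathrm{TV}(P,Q)\ge1-4\zeta$. Let $\zeta\to0$. ∎

**Proof of Theorem 6.** First consider a ramp $g_a(u)=(a-u)_+$ with $0<a\le1$. By Lemma 4, the regions $\{(s,t):t\le Q(u_P\le s)\}$ and $\{(s,t):s\le P(u_Q\le t)\}$ cover the square $(0,a)^2$. Therefore
$$\rho(g_a(u_P),Q)+\rho(g_a(u_Q),P)=\int_0^aQ(u_P\le s)\,ds+\int_0^aP(u_Q\le t)\,dt\ \ge\ a^2=2\int_0^1 g_a .$$
On $(0,1)$, a convex nonincreasing $g$ is a constant plus a nonnegative mixture of ramps, so it inherits this inequality. The endpoints cause no difficulty, since $g(0)\ge g(0+)$ and $\{u_P=1\}$ is Lebesgue null. Hence $g$ is safe.

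Conversely, let $g$ be safe. For $h\in C_c^\infty(0,1)$ and small $t$, take $\phi(u)=u+th(u)$. Then $\phi^{-1}(u)=u-th(u)+t^2h(u)h'(u)+O(t^3)$ in the $C^1$ norm, and (2) gives
$$2\pi(P,Q)=2\delta+\frac{t^2}2\int g\,(h^2)''+O(t^3).$$
Thus $\int g\,(h^2)''\ge0$ for every such $h$. Letting $h^2$ run over translates of a mollifier shows that the mollifications of $g$ are convex. So $g$ agrees almost everywhere with a convex function on $(0,1)$. Being monotone, it agrees with that function everywhere on $(0,1)$. ∎

## Appendix B. Section 6 Proofs

**Proof of Theorem 11.** Write $H=H_k$. The function $\tau$ is odd, $|\tau|\le1$, and $\tau'(z)=2K(1-K|z|)_+$. In particular, $\tau'$ is $2K^2$-Lipschitz and $\int(\tau'')^2=8K^3$.

Since $0\le\chi\le3$, we have $|a_S|\le1$. For a test point $X\sim P$, the variables $R$ and $\ell(X)$ are independent and identically distributed, and $X$ is exchangeable with $Y'$. Both terms of $a_S(X)$ therefore have mean zero, and the strategy is tight.

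Fix $P$ of full support and $v$ with $\sum_xv_x=0$. Put
$$\Gamma(s,t)=(1-3\eta)\,\tau(s-t)+\eta s+\eta\min\{s,t\}.$$
The term $\chi(Y')$ does not depend on $x$, so
$$-\sum_xv_xa_P(x)=\sum_{x,y}v_x\,p_y\,\mathbf E\,\Gamma\big(\ell(x),\ell'(y)\big)+\eta\sum_xv_x\big(1-(1-p_x)^k\big).$$
Here $\ell(x)$ and $\ell'(y)$ are independent, and their laws depend only on $p_x$ and $p_y$ respectively. Differentiating in the direction $v$ gives $\mathcal E_P(v)=T_1+T_2+T_3$, where

- $T_1$ comes from the factor $p_y$;
- $T_2$ comes from the law of $\ell'(y)$;
- $T_3$ comes from the law of $\ell(x)$ and from the last sum.

Define $G(s)=\sum_xv_x\Pr\{\ell(x)>s\}$ for $s\in[0,1]$.

*The first term.* We have $T_1=\sum_{x,y}v_xv_y\,\mathbf E\,\Gamma(\ell(x),\ell'(y))$. The $\tau$ part vanishes by antisymmetry, and the part $\eta s$ vanishes because $\sum_yv_y=0$. Writing $\min\{s,t\}=\int_0^1\mathbb I(s>u)\,\mathbb I(t>u)\,du$ gives
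$$T_1=\eta\,\|G\|_2^2 .$$

*The second term.* When Lemma 9 is applied to $\ell'(y)$, the factor $p_y$ cancels. Therefore
$$|T_2|\le\frac{\|v\|_1}H\,\sup_z\Big|\sum_xv_x\,\mathbf E\,\partial_2\Gamma(\ell(x),z)\Big| ,$$
where $\partial_2\Gamma(s,z)=-(1-3\eta)\,\tau'(s-z)+\eta\,\mathbb I(s>z)$. Using $\sum_xv_x=0$ again,
$$\sum_xv_x\,\mathbf E\,\tau'(\ell(x)-z)=\int_0^1\tau''(s-z)\,G(s)\,ds .$$
By Cauchy–Schwarz this is at most $\sqrt{8K^3}\,\|G\|_2$ in absolute value. Hence
$$T_1+T_2\ \ge\ \eta\|G\|_2^2-\frac{\|v\|_1}H\Big(\sqrt{8K^3}\,\|G\|_2+\eta\|v\|_1\Big).$$
Minimizing over $\|G\|_2$ and using $H\ge2K^5$, we obtain
$$T_1+T_2\ \ge\ -\Big(\frac{2K^4}{H^2}+\frac1{KH}\Big)\|v\|_1^2\ \ge\ -\frac2{KH}\,\|v\|_1^2 .\tag{3}$$

*The third term.* Let $Z_x$ be the variable of Lemma 9 for the count $C_x$, taken independent of $R$. Then $T_3=\sum_xD_xv_x^2$, where
$$D_x=\eta k(1-p_x)^{k-1}+\frac1{p_xH}\,\mathbf E\big[\mathbb I(C_x\ge1)\,\partial_1\Gamma(Z_x,R)\big].$$
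Since $|Z_x-\ell(x)|\le1/H$ and $2K^2/H\le\eta$,
$$\partial_1\Gamma(Z_x,R)\ \ge\ (1-3\eta)\,\tau'(Z_x-R)+\eta\ \ge\ (1-3\eta)\,\tau'(\ell(x)-R).$$

Let $\mu$ be the law of $R$, which is also the law of $\ell(X)$ for $X\sim P$. Put $W(s)=\mathbf E\,\tau'(s-R)$, which is positive on the finite support of $\mu$. Then $D_x$ is at least the mean of a positive random variable that equals $\eta k$ when $C_x=0$, and equals $(1-3\eta)W(\ell(x))/(p_xH)$ otherwise. Jensen's inequality gives
$$\sum_x\frac1{D_x}\ \le\ \frac{KN}k+\frac H{1-3\eta}\int\frac{d\mu}W .\tag{4}$$

It remains to bound the integral. Cut $[0,1]$ into $K+1$ cells at the points $\xi+j\eta$, $0\le j<K$, where $\xi$ is uniform on $(0,\eta)$. Let $B_\xi(s)$ be the cell containing $s$. Two points $s,t$ share a cell with probability $(1-K|s-t|)_+$, so $W(s)=2K\,\mathbf E_\xi\,\mu(B_\xi(s))$. By Jensen's inequality again,
$$\int\frac{d\mu}W\ \le\ \frac1{2K}\,\mathbf E_\xi\int\frac{d\mu(s)}{\mu(B_\xi(s))}\ \le\ \frac{K+1}{2K},$$
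because each cell contributes at most 1 to the inner integral.

Substituting in (4) and applying Cauchy–Schwarz yields
$$T_3\ \ge\ \frac{\|v\|_1^2}{\sum_x1/D_x}\ \ge\ \Big(\frac{KN}k+\frac{K+1}{2(K-3)}H\Big)^{-1}\|v\|_1^2 .$$
Adding (3) and applying Lemma 8 completes the proof. ∎
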